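# The Convex Bayes Envelope in Stochastic Games with an Arbitrary State Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mannor and Shimkin (2003) showed that a player facing an arbitrary opponent in a stochastic game can attain the convex Bayes envelope (CBE), provided that the state space is finite and each player can force a visit to a fixed state. We remove both conditions and raise the envelope. With finite action sets, a convex Bayes envelope is attainable on every measurable state space, without recurrence, compactness or continuity. In general the envelope must account for all initial states. Under one-sided reachability, together with a compactness or drift condition, a single initial state suffices. The convex hull need only involve opponent strategies with small supports, and only deterministic ones in additive and perfect-information games. In the two-state example of Mannor and Shimkin, the resulting guarantee exceeds that of the CBE almost everywhere and cannot be improved. It lowers the worst-case shortfall from the empirical Bayes envelope from over 80% of the reward range to under 17%, which is optimal.

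**Keywords:** Bayes envelope, Stochastic games, General state space, Regret minimization, Approachability.

## 1 Introduction

A player (P1) takes part in a stochastic game against an opponent (P2) about whose behavior nothing is assumed. P1 observes the states and actions, and would like his average reward to reflect any weakness in P2's play. In a repeated matrix game he can earn the best-response reward against P2's empirical frequencies (Hannan, 1957).

Mannor and Shimkin (2003) extended this benchmark to stochastic games as the *empirical Bayes envelope* (EBE), and showed that it may be unattainable. Their main result, Theorem 3.1, is that its lower convex hull, the CBE, is attainable when the state space is finite and both players can force a visit to a fixed state. Finiteness excludes natural applications, such as queues with unbounded buffers. They also asked whether the CBE is maximal (their Remark 5).

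We strengthen that theorem in three respects.

1. An envelope of the same kind is attainable on any measurable state space, with no condition on the transitions (Theorem 4.1(i)).
2. The original construction, which evaluates responses from one reference state, remains valid when P1 alone can reach that state, if the game is compact and continuous or satisfies a drift condition (Theorem 4.1(ii) and (iii)). Reachability by itself is insufficient, even with countably many states.
3. The hull is taken over fewer strategies, so the envelope is at least as high as the CBE. It can be strictly higher, and Section 5 gives two settings in which it is the best possible.

Earlier work on this problem concerns finite models. Approachability in stochastic games was studied by Shimkin and Shwartz (1993), Milman (2006), Kalathil et al. (2014) and Flesch et al. (2018). Related envelopes for repeated games appear in Mannor and Shimkin (2008) and in Bernstein and Shimkin (2015), whose response-based viewpoint we adopt. Liu et al. (2026a, 2026b) study a different empirical benchmark in finite episodic games. Among these works the closest to ours is Milman's, which treats all initial states at once through the values of projected games. That route is unavailable here, since with infinitely many states the limit value need not exist (Ziliotto, 2016).

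Our main tool is Lemma 3.2. It says that if P2 can hold P1's reward down over long horizons from suitable initial states, then he can do so with a single stationary strategy. For finite games this follows from the easy initial states of Thuijsman and Vrieze (1991). For compact continuous games, Gaubert and Vigeral (2012) find a worst initial state, although their statement supplies no stationary strategy. Ohlmann (2023) proves a related result for deterministic turn-based games on infinite graphs. Our proof uses a game that P1 may stop, as in the leavable games of Maitra and Sudderth (1996). It then patches stationary strategies together, in the spirit of Ornstein (1969) and Kiefer et al. (2022).

Section 2 sets out the model, and Section 3 characterizes approachable convex sets. Section 4 defines the envelope and proves that it is attainable. Section 5 takes up maximality, and Section 6 lists open questions.

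## 2 Model and Preliminaries

### 2.1 The Model

The game consists of:

1. A measurable space $\mathcal S$ of states.
2. Finite action sets $\mathcal A$ for P1 and $\mathcal B$ for P2, of sizes $A$ and $B$.
3. A transition kernel $P(\cdot|s,a,b)$.
4. A measurable reward $r:\mathcal S\times\mathcal A\times\mathcal B\to[0,1]$.

At stage $t$ the players know the history, including $s_t$, and choose $a_t$ and $b_t$ simultaneously. Strategies are measurable and behavioral. We write $P^s_{\sigma_1,\sigma_2}$ and $E^s_{\sigma_1,\sigma_2}$ for the law and expectation when $s_1=s$. The set of stationary strategies of P2 is $G$. For a function $w$ on $\mathcal S$, put $Pw(s,a,b)=\int w(s')P(ds'|s,a,b)$.

Frequencies are recorded through a measurable map $\phi:\mathcal S\times\mathcal B\to Y$, where $Y$ is a compact convex subset of a separable Hilbert space. Let
$$\hat r_t=\frac1t\sum_{\tau\le t}r(s_\tau,a_\tau,b_\tau),\qquad y_t=\frac1t\sum_{\tau\le t}\phi(s_\tau,b_\tau).$$
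For finite $\mathcal S$, taking $\phi(s,b)$ to be the unit vector indexed by $(s,b)$ gives the usual state-action frequencies. In general, any countable family of test functions $\phi_i$ with values in $[0,1]$ is covered by $\phi=(2^{-i}\phi_i)_i\in\ell^2$.

The game is *continuous* if $\mathcal S$ is a compact metric space with its Borel sets, $r$ and $\phi$ are continuous, and $P$ is weakly continuous in $s$.

We say that $X_t\to0$ *at a uniform rate* over a family of laws if, for every $\delta>0$, the probability of $\{\sup_{t\ge T}|X_t|>\delta\}$ tends to zero uniformly over the family as $T\to\infty$. This implies almost sure convergence.

Two standard selection theorems will be used (Aliprantis and Border, 2006, Theorems 18.13 and 18.19). First, a correspondence with nonempty compact values in a simplex has a measurable selection if its distance from each fixed point is measurable. Second, a function that is measurable in $s$ and continuous in a compact metric variable has a measurable minimizer.

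### 2.2 Strategies with Small Supports

Let $\mathcal L_s\subseteq\mathbb R^B$ be the span of the all-ones vector and all vectors
$$r(s,a,\cdot)-r(s,a',\cdot),\qquad P(E|s,a,\cdot)-P(E|s,a',\cdot),$$
with $a,a'\in\mathcal A$ and $E$ measurable. Define
$$\kappa=\min\{A,\ \max_s\dim\mathcal L_s\}.$$
Let $G_\kappa\subseteq G$ consist of the strategies that use at most $\kappa$ actions at each state.

Games of perfect information have $\kappa=1$. So do *additive* games, in which $r$ and $P$ are each the sum of a term depending on $(s,a)$ and a term depending on $(s,b)$. In these cases $G_\kappa$ is the set of deterministic stationary strategies.

Call a bounded measurable payoff $q$ *compatible* if $q(s,a,\cdot)-q(s,a',\cdot)\in\mathcal L_s$ for all $s,a,a'$. Approximation by simple functions shows that $Pw(s,a,\cdot)-Pw(s,a',\cdot)\in\mathcal L_s$ whenever these integrals are finite. The following is a variant of the basic-solution argument of Shapley and Snow (1950).

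**Lemma 2.1** *Let $q$ be compatible and let $w$ be bounded and measurable. In each matrix game $(q+Pw)(s,\cdot,\cdot)$, the minimizer P2 has an optimal mixed action with at most $\kappa$ positive entries.*

**Proof:** Let $M_a$ be the rows, and let $x^*$ be optimal. The span $\mathcal M$ of the all-ones vector and the differences $M_a-M_1$ has dimension at most $\kappa$. Consider the polytope
$$\{x\ge0:\ \ell\cdot x=\ell\cdot x^*\text{ for all }\ell\in\mathcal M\},$$
which lies in the simplex. On it, $\max_aM_a\cdot x$ equals $M_1\cdot x$ plus a constant. The minimum is therefore reached at a vertex, which is optimal and has at most $\dim\mathcal M$ positive entries. ∎

## 3 Approachability on a General State Space

Let $m(s,a,b)$ be a measurable payoff with values in a compact convex subset $K$ of a separable Hilbert space, and let $\hat m_t$ be its average over $t$ stages. Assume that every projection $u\cdot m$ is compatible. (An arbitrary $m$ is covered by replacing each $\mathcal L_s$ with $\mathbb R^B$.)

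**Definition 3.1** *A set $C$ is* uniformly approachable *if P1 has a strategy under which $d(\hat m_t,C)\to0$ at a uniform rate over all initial states and all strategies of P2.*

**Theorem 3.1** *Let $C\subseteq K$ be nonempty, closed and convex.*

*(i) $C$ is uniformly approachable if and only if, for every $g\in G_\kappa$,*
$$\lim_{n\to\infty}\ \sup_s\ \inf_{\sigma_1}\ d\big(E^s_{\sigma_1,g}\hat m_n,\,C\big)=0.\tag{3.1}$$

*(ii) If the game and $m$ are continuous, it suffices that (3.1) hold for each $s$ separately, without the supremum.*

No uniformity in $g$ is required.

The proof rests on a scalar lemma. For a compatible $q$, define $\mathcal Tw(s)=\operatorname{val}\,(q+Pw)(s,\cdot,\cdot)$. This operator preserves bounded measurable functions, is monotone, and commutes with the addition of constants. By backward induction, P1 has a strategy that guarantees the expected $n$-stage total $V_n=\mathcal T^n0$ from every state. Since $V_{n+l}\ge V_n+\inf V_l$, the sequence $\inf V_n$ is superadditive, so the limit
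$$\gamma(q)=\lim_n\frac1n\inf_sV_n(s)$$
exists. Let $V_n^g(s)$ be P1's maximal expected $n$-stage total against $g\in G$.

**Lemma 3.2** *If $\gamma(q)<0$, there is $g\in G_\kappa$ with $\sup_n\inf_sV_n^g(s)<\infty$. If the game and $q$ are also continuous, there are $g\in G_\kappa$ and a state $s^\circ$ with $V_n^g(s^\circ)\le0$ for all $n$.*

**Proof:** After scaling, assume $|q|\le1$. For $0<\lambda\le1$, the contraction principle gives a unique bounded measurable solution of
$$w_\lambda=\max\{0,\ \mathcal T((1-\lambda)w_\lambda)\}.$$
Iterating from zero shows that $w_\lambda$ increases as $\lambda$ decreases. Let $w=\lim_{\lambda\downarrow0}w_\lambda$, with values in $[0,\infty]$.

Each $w_\lambda$ vanishes somewhere. Otherwise $w_\lambda=\mathcal T((1-\lambda)w_\lambda)\le\mathcal Tw_\lambda$. This would give $0\le\mathcal T^nw_\lambda\le V_n+\|w_\lambda\|_\infty$ for all $n$, contrary to $\gamma(q)<0$.

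By Lemma 2.1 and measurable selection, there is $g_\lambda\in G_\kappa$ with
$$\sum_bg_\lambda(b|s)\,[q+(1-\lambda)Pw_\lambda](s,a,b)\le w_\lambda(s)\quad\text{for all }s,a.\tag{3.2}$$

*Case 1: $w(s^\circ)<\infty$ for some $s^\circ$.* Choose a cluster point $g(\cdot|s)$ of the sequence $g_{1/j}(\cdot|s)$, measurably in $s$. This is possible because the distance from a point $x$ to the cluster set is $\liminf_j\|x-g_{1/j}(\cdot|s)\|$. The bound on supports is preserved under limits, so $g\in G_\kappa$. For $j\ge i$, (3.2) implies
$$\sum_bg_{1/j}(b|s)\,[q+(1-1/i)Pw_{1/i}](s,a,b)\le w(s).$$
Pass to the cluster point, and then let $i\to\infty$. Monotone convergence gives $\sum_bg(b|s)[q+Pw](s,a,b)\le w(s)$, with $0\cdot\infty=0$. As $w\ge0$, induction yields $V_n^g\le w$ for all $n$. Evaluating at $s^\circ$ proves the first assertion.

In the continuous case each $w_\lambda$ is continuous. The zero sets are then nonempty, compact and nested, so they share a point $s^\circ$. There $w(s^\circ)=0$, which proves the second assertion.

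*Case 2: $w=\infty$ everywhere.* We use different strategies $g_\lambda$ on disjoint regions, one region for each horizon. The numbers $\lambda_n\le1/(2n^2)$ are chosen recursively. Given $\lambda_n$, let $x_n$ be a zero of $w_{\lambda_n}$, and set
$$R_n=\{w_{\lambda_n}\le2n^3\},\qquad \mu_n(E)=\sum_{t\le n}P^{x_n}_{\mathrm{unif},\,g_{\lambda_n}}(s_t\in E),$$
where "unif" chooses P1's actions uniformly at random. The sets $\{w_\lambda\le2n^3\}$ decrease to the empty set as $\lambda\downarrow0$. We may therefore take $\lambda_n$ so small that
$$\mu_l(R_n)\le A^{-l}2^{-n}\quad\text{for all }l<n.\tag{3.3}$$
The sets $Q_n=R_n\setminus\bigcup_{j>n}R_j$ are disjoint. Define $g\in G_\kappa$ to equal $g_{\lambda_n}$ on $Q_n$, and $g_{\lambda_1}$ elsewhere.

Fix $n$ and $\sigma_1$, write $\lambda=\lambda_n$, and consider play from $x_n$ under $(\sigma_1,g_\lambda)$. Iterating (3.2) gives
$$E\Big[\sum_{\tau<t}(1-\lambda)^{\tau-1}q_\tau+(1-\lambda)^{t-1}w_\lambda(s_t)\Big]\le0.$$
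With $t=n+1$, this shows that $E\sum_{\tau\le n}q_\tau\le\lambda n^2\le1/2$. For $t\le n$ we have $(1-\lambda)^{t-1}\ge1/2$, so it also shows that $Ew_\lambda(s_t)\le2n$. By Markov's inequality, one of $s_1,\dots,s_n$ lies outside $R_n$ with probability at most $1/n$.

The law of the $n$-stage history under $\sigma_1$ is at most $A^n$ times its law under uniform play. By (3.3), one of these states lies in $\bigcup_{j>n}R_j$ with probability at most $\sum_{j>n}2^{-j}=2^{-n}$.

The laws induced by $g$ and $g_\lambda$ agree on the event $\{s_1,\dots,s_n\in Q_n\}$. Since $\sigma_1$ was arbitrary,
$$V_n^g(x_n)\le\tfrac12+2n\,(1/n+2^{-n})<4$$
for every $n$. ∎

**Proof of Theorem 3.1:** Necessity follows from Jensen's inequality. For sufficiency, put $q_u=u\cdot m-\min_{c\in C}u\cdot c$ for $\|u\|\le1$.

We claim that $\gamma(q_u)\ge0$. Otherwise, apply Lemma 3.2 to $q_u+\delta$ for a small $\delta>0$. It gives $g\in G_\kappa$ such that, for the payoff $q_u$, $\inf_sV_n^g(s)\le-n\delta+O(1)$. But the expected average of $q_u$ is at least $-d(E\hat m_n,C)$, so (3.1) gives $\inf_sV_n^g(s)\ge-o(n)$. Under the hypothesis of (ii), the same contradiction arises at $s^\circ$.

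The functions $k\mapsto u\cdot k-\min_{c\in C}u\cdot c$ are uniformly bounded and 1-Lipschitz on $K$. By the Arzelà–Ascoli theorem, they form a totally bounded family in the supremum norm. Moreover, $\inf_sV_n(s)/n$ is 1-Lipschitz in the payoff. Hence there are $\delta_n\to0$ such that $\inf_sV_n(s)/n\ge-\delta_n$ for all the payoffs $q_u$ simultaneously.

We now run the steering argument of Blackwell (1956) on growing blocks, as is customary in stochastic games. Block $n$ has $n$ stages and ends at $t_n=n(n+1)/2$. Let $\bar m_n$ be its average payoff, let $c_n$ be the projection of $\hat m_{t_n}$ on $C$, and put $e_n=\hat m_{t_n}-c_n$.

In block $n\ge2$, let $u=-e_{n-1}/\|e_{n-1}\|$, or $u=0$ if $e_{n-1}=0$. From a fixed finite $1/n$-net of the family above, P1 takes the first member within $1/n$ of the function indexed by $u$. He plays the corresponding optimal $n$-stage strategy. This rule is measurable.

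Let $D=\operatorname{diam}K$ and $\eta_n=\delta_n+1/n$. Write $E_n$ for expectation given the history at the start of block $n$. Then
$$e_{n-1}\cdot(E_n\bar m_n-c_{n-1})\le D\eta_n.$$
The variables $\xi_n=e_{n-1}\cdot(\bar m_n-E_n\bar m_n)$ are martingale differences bounded by $D^2$, and
$$\begin{aligned}t_n^2\|e_n\|^2&\le\|t_{n-1}e_{n-1}+n(\bar m_n-c_{n-1})\|^2\\&\le t_{n-1}^2\|e_{n-1}\|^2+2nt_{n-1}(D\eta_n+\xi_n)+n^2D^2.\end{aligned}$$
Sum over $n\le N$, using $2nt_{n-1}\le n^3$ and $t_N^2=\sum_{n\le N}n^3$:
$$\|e_N\|^2\le\frac{\sum_{n\le N}n^3(D\eta_n+D^2/n)}{\sum_{n\le N}n^3}+\frac1{t_N^2}\sum_{n=2}^N2nt_{n-1}\xi_n.$$
The first term is deterministic and tends to zero. By Azuma's inequality, the second exceeds $\delta$ with probability at most $\exp(-\delta^2N/(32D^4))$. This bound is summable and does not depend on $s$ or $\sigma_2$. Finally, during block $N+1$ the average moves by at most $2D/N$. ∎

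## 4 The Reduced Bayes Envelope

### 4.1 Definition

A *response* to $g\in G_\kappa$ is a sequence $\beta_n(g)$ of strategies of P1, one for each horizon. The intended choice is a best response. One may take $n$-stage optimal strategies, which always exist, or a single average-optimal strategy when there is one. Fix a response for each $g$, and set
$$z_n(g,s)=E^s_{\beta_n(g),g}(\hat r_n,y_n)\in[0,1]\times Y.$$
Let $\Lambda(g)$ be the set of limits of sequences $z_{n_j}(g,x_j)$, where $n_j\to\infty$ and the initial states $x_j$ are arbitrary. Given a reference state $0$, with $\{0\}$ measurable, let $\Lambda_0(g)$ be the subset obtained with $x_j=0$.

**Definition 4.1** *Let $C$ and $C_0$ be the closed convex hulls of $\bigcup_{g\in G_\kappa}\Lambda(g)$ and $\bigcup_{g\in G_\kappa}\Lambda_0(g)$. The* reduced Bayes envelopes *are*
$$r^\sharp(y)=\min\{\rho:(\rho,y)\in C\},\qquad r_0^\sharp(y)=\min\{\rho:(\rho,y)\in C_0\},$$
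*with $\min\emptyset=\infty$.*

To compare with the CBE, let $\mathcal S$ be finite and let $\beta_n(g)=f(g)$ be a stationary best response. Then $\Lambda_0(g)$ is the single point $(r^{BR}(g),y_{f(g),g})$, consisting of the long-run reward and frequencies from state $0$. The dynamics-based CBE is the closed lower convex hull of these points over *all* $g\in G$. We denote it by $r^c$ and give it the value $\infty$ outside its domain. Since $G_\kappa\subseteq G$,
$$r_0^\sharp\ge r^c.\tag{4.1}$$

As in Mannor and Shimkin (2003), a strategy *attains* a Borel function $h:Y\to\mathbb R$ if, from each initial state, $(h(y_t)-\hat r_t)^+\to0$ at a uniform rate over P2's strategies. We say that it attains $r^\sharp$ if it attains every such $h\le r^\sharp$ that is continuous at each point where $r^\sharp$ is finite. The same convention applies to $r_0^\sharp$. It covers the continuous extension of the CBE used in that paper.

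For unbounded systems we use a Foster–Lyapunov condition that involves only P1's ability to return.

**Assumption D** *There are a measurable $W:\mathcal S\to[0,\infty)$, a constant $L$, and a stationary strategy $f_0$ of P1 with the following properties. First, $\int(W(s')-W(s))^2P(ds'|s,a,b)\le L^2$ for all $s,a,b$. Second, the drift $\chi(s,a,b)=PW(s,a,b)-W(s)$ satisfies $\sum_af_0(a|s)\chi(s,a,b)\le-1$ for all $s\ne0$ and all $b$.*

For instance, take an unbounded single-server queue in which P1 may reject arrivals, arrivals have bounded second moments, and P2 cannot push the service probability below $\mu>0$. Assumption D holds with $W(s)=s/\mu$.

A response is *stable* if $E^0_{\beta_n(g),g}W(s_{n+1})=o(n)$. When $W$ is bounded, every response is stable.

### 4.2 Attainability

**Theorem 4.1**

*(i) In every game and for every choice of responses, P1 can attain $r^\sharp$. The rate is also uniform over initial states.*

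*(ii) Suppose that the game is continuous, and that P1 has a strategy that reaches state $0$ almost surely from every state against every strategy of P2. Then P1 can attain $r_0^\sharp$, for every choice of responses.*

*(iii) Under Assumption D, P1 can attain $r_0^\sharp$ for every choice of stable responses.*

Finite games are continuous. By (4.1), part (ii) thus contains Theorem 3.1 of Mannor and Shimkin (2003).

**Proof:** It suffices to make $(\hat r_t,y_t)$ approach $C$, respectively $C_0$, at the stated uniform rate. To see this, let $h$ be as in the definition of attainment. If points $(\rho_j,y_j)$ approach $C$ with $\rho_j\le h(y_j)-\delta$, then a cluster point $(\rho,y)\in C$ has $\rho\le h(y)-\delta<r^\sharp(y)$, which is impossible. The same holds for $C_0$.

(i) The payoff $m=(r,\phi)$ has compatible projections, because $\phi$ does not depend on $a$. By compactness and the definition of $\Lambda(g)$, we have $\sup_sd(z_n(g,s),C)\to0$ for each $g\in G_\kappa$. Theorem 3.1(i) applies.

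(ii) Fix $g\in G_\kappa$. By compactness, $\epsilon_j=d(z_j(g,0),C_0)\to0$. For horizon $n$, let P1 use the reaching strategy until state $0$ is first visited. Let $\tau\le n$ be the number of stages so spent. For any remaining stages he uses $\beta_{n-\tau}(g)$. With $D_0=\operatorname{diam}([0,1]\times Y)$, convexity of the distance gives
$$d\big(E(\hat r_n,y_n),C_0\big)\le D_0\frac{E\tau}{n}+\max_{j\le n}\frac{j\epsilon_j}{n}.\tag{4.2}$$
The last term tends to zero. For each initial state, $E\tau/n\to0$ by bounded convergence. Theorem 3.1(ii) applies.

(iii) The time needed to reach $0$ may now be unbounded, so we charge it to an extra coordinate. Take $m=(r,\phi,\chi)$, with values in $K=[0,1]\times Y\times[-L,L]$. Its projections are compatible, by Section 2.2. Define
$$F(z,x)=d(z,C_0)+D_0x,\qquad C'=\{(z,x)\in K:F(z,x)\le0\}.$$
The set $C'$ is nonempty, closed and convex.

Fix $g\in G_\kappa$, and use the strategy from (ii) with $f_0$ as the reaching strategy. The expected total drift during the first $\tau$ stages is at most $-E\tau$. Under $\beta_j(g)$ from state $0$, the expected total drift over $j$ stages is $EW(s_{j+1})-W(0)=o(j)$. Therefore
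$$E\hat\chi_n\le-E\tau/n+o(1),$$
uniformly in the initial state. Adding $D_0$ times this bound to (4.2) cancels $E\tau$, and leaves $F(E\hat m_n)\le o(1)$ uniformly. As $K$ is compact and $F$ is continuous, (3.1) holds for $C'$. So $C'$ is uniformly approachable.

Let P1 use an approaching strategy. Since $F$ is $(1+D_0)$-Lipschitz,
$$d\big((\hat r_t,y_t),C_0\big)\le(1+D_0)\,d(\hat m_t,C')-D_0\hat\chi_t.$$
Now $t\hat\chi_t=W(s_{t+1})-W(s_1)-M_t$, where $M_t$ is a martingale whose increments have conditional variance at most $L^2$. Because $W\ge0$, we get $-\hat\chi_t\le(W(s_1)+M_t)/t$. The maximal inequality on the ranges $[2^jT,2^{j+1}T]$ gives
$$P\Big(\sup_{t\ge T}|M_t|/t>\delta\Big)\le\frac{4L^2}{\delta^2T}.$$
Hence, from each initial state, the distance to $C_0$ vanishes at a uniform rate over P2's strategies. ∎

**Remark 1:** With $n$-stage optimal responses, $r^\sharp\ge\gamma(r)$. No larger constant is attainable uniformly over initial states. Likewise $r_0^\sharp\ge\liminf_nV_n(0)/n$, where $V_n$ refers to the reward $r$.

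**Remark 2:** Every uniformly approachable closed convex subset of $[0,1]\times Y$ contains $C$ for some choice of responses. Indeed, one can take each $\beta_n(g)$ to be the approaching strategy.

**Remark 3:** Stable responses always exist under Assumption D. Under $f_0$, $EW(s_t)^2$ grows by at most $2LW(0)+L^2$ per stage, so $f_0$ is stable. A diagonal choice then gives a stable response that maximizes $\liminf_nE^0\hat r_n$ among stable responses.

The next two examples show that the remaining hypotheses cannot simply be dropped.

**Example 1:** Let the state follow a simple random walk on $\mathbb Z$, with one action for each player and $r(s)=1\{s>0\}$. Use the indicators of the states as test functions. State $0$ is reached almost surely, so the original reachability assumption holds for both players. Here $y_t\to0$ and $C_0=\{(1/2,0)\}$. By the arcsine law, $P^0(\hat r_t<1/4)\to1/3$, so $r_0^\sharp$ is not attainable. The original theorem therefore fails for countable state spaces if it is carried over unchanged. In Theorem 4.1(i), distant initial states supply the missing point $(0,0)$. ∎

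**Example 2:** Let $\mathcal S=\{0,1\}$ and $r(s)=s$, with $\phi$ constant and a single action for P1. Give P2 the infinite action set $\{1,2,\dots\}$. Action $b$ moves state $0$ to the absorbing state $1$ with probability $2^{-b}$. Every stationary strategy yields long-run reward $1$, so $r^\sharp=1$. Yet the actions $b_t=t+1$ keep the state at $0$ forever with probability at least $1/2$. Part (i) thus fails for infinite $\mathcal B$. ∎

## 5 The CBE Is Not Maximal

In this section $\mathcal S$ is finite, $y_t$ is the state-action frequency vector, and the responses are stationary best responses.

### 5.1 Additive and Perfect-Information Games

When $\kappa=1$, the envelope $r_0^\sharp$ is the lower hull of finitely many points. That deterministic opponents suffice is familiar from finite turn-based games with several mean payoffs (see Chatterjee and Doyen, 2016). In irreducible games without ties, the resulting envelope is the greatest convex improvement of the CBE.

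**Proposition 5.1** *Let the game be irreducible, with $\kappa=1$. Suppose that, for each deterministic $g$, all stationary best responses give the same frequency vector $y_g$. Let $h\ge r^c$ be a closed convex function whose epigraph P1 can approach. Then $h\le r_0^\sharp$.*

**Proof:** Fix a deterministic $g$ and play an approaching strategy against it. Any cluster point $(\rho,y)$ of $E(\hat r_n,y_n)$ satisfies $h(y)\le\rho\le r^{BR}(g)$, and $y$ is supported on the graph of $g$.

Since $r^c(y)<\infty$, the vector $y$ is a convex combination of limits of best-response frequencies. Each of these limits is also supported on the graph of $g$. In an irreducible game, long-run rewards and frequencies are continuous in the stationary strategies, and every state has positive frequency. Each limit therefore comes from a best response to $g$ itself, so $y=y_g$.

Thus $h(y_g)\le r^{BR}(g)$ for every deterministic $g$, and convexity gives $h\le r_0^\sharp$. ∎

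### 5.2 The Two-State Game

We now solve the game in Section 5 of Mannor and Shimkin (2003), with rewards rescaled to $[0,1]$. Let $\mathcal S=\mathcal A=\{1,2\}$, $\mathcal B=\{0,1\}$ and $r(s,a,b)=b$. Action $a$ leads to state $a$ with probability $1-\epsilon$ and to the other state with probability $\epsilon$, where $0<\epsilon<1/2$. The original example has $\epsilon=0.01$.

Write $y=(\theta;p_1,p_2)$, where $\theta$ is the frequency of state $1$ and $p_s$ is the conditional frequency of $b=1$ at $s$. The average reward is $\rho(y)=\theta p_1+(1-\theta)p_2$, and the EBE is
$$r^+(p)=(1-\epsilon)\max(p_1,p_2)+\epsilon\min(p_1,p_2).$$
As proposed in Remark 5 of that paper, we compare guarantees as functions of the observed strategy $p$. A function $\psi(p)$ is attainable if $y\mapsto\psi(p)$ is, with arbitrary values when $\theta\in\{0,1\}$. The guarantee of the CBE is $\tilde v(p)=\inf_\theta r^c(\theta;p)$. The state-based CBE guarantees no more than this.

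Put $\omega(x)=\epsilon x+(1-\epsilon)(1-x)$, and define
$$\psi^\sharp(p)=\frac{p_1\omega(p_2)+p_2\omega(p_1)}{\omega(p_1)+\omega(p_2)},\qquad R(\alpha)=(1-\epsilon)\frac{\sqrt{1-\epsilon}-\sqrt\alpha}{\sqrt{1-\epsilon}+\sqrt\alpha}.$$

**Theorem 5.2** *However ties are broken in the CBE, the following hold.*

*(i) $\psi^\sharp$ is attainable and $\psi^\sharp\ge\tilde v$. The inequality is strict whenever $p_1\ne p_2$, except at $(1,0)$ and $(0,1)$.*

*(ii) The only attainable continuous function $\psi\ge\psi^\sharp$ is $\psi^\sharp$ itself.*

*(iii) $\max(r^+-\psi^\sharp)=R(1/2)$, and every attainable envelope $h$ has $\sup(r^+-h)\ge R(1/2)$. By comparison, $\sup(r^+-\tilde v)\ge R(\epsilon)$.*

For $\epsilon=0.01$, we have $R(1/2)\approx0.167$ and $R(\epsilon)\approx0.809$. As $\epsilon\to0$, these tend to $3-2\sqrt2$ and $1$.

**Proof:** The function $\ell(y)=\theta\omega(p_1)-(1-\theta)\omega(p_2)$ is linear in the frequency vector, and
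$$\rho(y)-\psi^\sharp(p)=\frac{(p_1-p_2)\,\ell(y)}{\omega(p_1)+\omega(p_2)}.\tag{5.1}$$

Let $y[\alpha,c,\nu]$ be the mixture of the frequency vectors $(\alpha;c,c)$ and $(1-\epsilon;1,0)$, with weights in the ratio $1:\nu$. It has $\ell=\omega(c)(2\alpha-1)/(1+\nu)$, and its conditional frequencies are determined by
$$\alpha(p_1-c)=\nu(1-\epsilon)(1-p_1),\qquad(1-\alpha)(c-p_2)=\nu\epsilon p_2.$$
For any $\alpha\in(0,1)$, every $p\ne(1,0)$ with $p_1>p_2$ arises in this way. One takes
$$\nu=\frac{p_1-p_2}{(1-\epsilon)(1-p_1)/\alpha+\epsilon p_2/(1-\alpha)}>0,$$
and then $c\in[p_2,p_1]$. The case $p_1<p_2$ is symmetric throughout.

(i) The game is additive, so only four strategies of P2 need responses. Use action $1$ against $(1,0)$, action $2$ against $(0,1)$, and a fair coin against $(0,0)$ and $(1,1)$. These are best responses, and each yields $\ell=0$. On $C_0$ we thus have $\theta\in[\epsilon,1-\epsilon]$ and, by (5.1), reward $\psi^\sharp(p)$. Theorem 4.1(ii) shows that $\psi^\sharp$ is attainable.

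The vector $(\epsilon;c,c)$ is a limit of best-response frequencies with $p_2>p_1$. Hence $r^c(y)\le\rho(y)$ at $y=y[\epsilon,c,\nu]$. There $\ell(y)<0$, and (5.1) gives the strict inequality. On the diagonal and at the two corners, $\tilde v\le r^+=\psi^\sharp$.

(ii) Let P1 attain $\psi$. Fix $p\ne(1,0)$ with $p_1>p_2$, and take the corresponding $c$ and $\nu$ for $\alpha=1/2$. Let P2 play $(c,c)$ for $T$ stages, and then $(1,0)$ until stage $N=\lfloor(1+\nu)T\rfloor$. Below, $o(1)$ denotes a term that vanishes in probability as $T\to\infty$.

Let $\alpha_0$ and $\alpha_1$ be the frequencies of state $1$ in the two phases. By the martingale law of large numbers, both lie in $[\epsilon,1-\epsilon]$ up to $o(1)$, and the conditional frequencies in the first phase are $c+o(1)$. At stage $N$, the first conditional frequency therefore exceeds the second by at least $\nu\epsilon/(1+\nu)-o(1)$. Also,
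$$(1+\nu)\,\ell(y_N)=\omega(c)(2\alpha_0-1)-\nu(1-\epsilon-\alpha_1)+o(1).\tag{5.2}$$

Attainment of $\psi\ge\psi^\sharp$ at a uniform rate, together with (5.1), forces $\ell(y_N)\ge-o(1)$. Thus $\alpha_0\ge1/2-o(1)$. P2 could instead use $(0,1)$ in the second phase without changing the law of $\alpha_0$, and this gives $\alpha_0\le1/2+o(1)$.

Equation (5.2) now forces $\alpha_1=1-\epsilon+o(1)$. So $y_N\to y[1/2,c,\nu]$ and $\hat r_N\to\psi^\sharp(p)$ in probability. Since $\psi$ is attained and continuous, $\psi(p)\le\psi^\sharp(p)$. Symmetry and continuity extend this to all $p$.

(iii) For $p_1\ge p_2$, set $z=\omega(p_1)/\omega(p_2)\in[\epsilon/(1-\epsilon),1]$. Then
$$r^+-\psi^\sharp=\frac{\omega(p_2)(1-z)}{1-2\epsilon}\Big(1-\epsilon-\frac1{1+z}\Big).$$
For each $z$, this is largest at $p_2=0$.

At $y[\alpha,0,\nu]$, writing $x=\nu(1-\epsilon)$, we have $p=(x/(x+\alpha),0)$ and
$$r^+-\rho=(1-\epsilon)\Big(\frac{x}{x+\alpha}-\frac{x}{x+1-\epsilon}\Big).$$
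For $\alpha<1-\epsilon$, the maximum over $x$ is $R(\alpha)$, reached at $x=\sqrt{\alpha(1-\epsilon)}$. Taking $\alpha=1/2$ and $\alpha=\epsilon$ gives the claims about $\psi^\sharp$ and $\tilde v$.

For the lower bound, let $x=\sqrt{(1-\epsilon)/2}$. P2 plays $0$ for $T$ stages. He then selects a state visited at most $T/2$ times, and plays $1$ there and $0$ at the other state. Let $\tau$ be the time of the $\lceil xT\rceil$-th further visit to the selected state. It is almost surely finite, and $\tau/T\ge1+x/(1-\epsilon)-o(1)$. Consequently
$$r^+(y_\tau)\ge\frac{(1-\epsilon)x}{x+1/2},\qquad\hat r_\tau\le\frac{(1-\epsilon)x}{x+1-\epsilon}+o(1).$$
Since $\tau\ge T$, a strategy attaining $h$ has $h(y_\tau)\le\hat r_\tau+o(1)$. Hence $\sup(r^+-h)\ge R(1/2)$. ∎

**Remark 4:** As $\epsilon\to0$, the condition $\ell=0$ requires equally many zero rewards at the two states. This is the balance kept by the play-the-winner rule of Robbins (1952).

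## 6 Conclusion and Open Questions

A convex Bayes envelope can be attained without finiteness or recurrence of the state process. The reason is that uniform approachability of a convex set can be tested against stationary opponents, one at a time. Only opponents with small supports need to be tested, and this raises the envelope even in finite games.

Several questions remain. Our proof gives no explicit convergence rate. Maximality is established only in the settings of Section 5, and an explicit undominated envelope for general games is still lacking. Finally, without reachability the envelope is guaranteed to dominate only the value of the worst initial state. It would be useful to combine it with near-optimal play from the actual initial state.
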